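# On Computing Equilibria in Multi-Agent Influence Diagrams of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent influence diagrams (MAIDs) describe dynamic games by directed graphs. Fox et al. stated that a weak form of correlated equilibrium can be found in polynomial time in bounded treewidth MAIDs with sufficient recall, and left ordinary correlated equilibria open. We show that an exact equilibrium of either kind can need exponentially many bits, and we give approximation schemes for stronger solution concepts. With bounded domains and boundedly many agents, a behavioural ε-Nash equilibrium can be found in time polynomial in the input size and 1/ε. If arbitrarily many agents with perfect recall are added, an ε-correlated equilibrium can still be found in this time, and an ε-Nash equilibrium can be found in polynomial time for each fixed ε. The last scheme cannot be made fully polynomial unless PPAD ⊆ FP. Without sufficient recall, computing the value of a two-agent constant-sum MAID is EXP-complete, even with binary variables and constant treewidth.

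## 1 Introduction

A multi-agent influence diagram (MAID) is a Bayesian network (BN) in which some variables are chosen by agents and others record their utilities [18]. It can be exponentially smaller than the corresponding extensive-form game (EFG). When its graph has bounded treewidth, expected utilities can be computed in poly-time, and it is natural to hope that equilibria can be too.

The difficulty is that bounded treewidth forces an agent with many decisions to forget. Such an agent has exponentially many pure policies, and algorithms for perfect recall do not apply. Fox et al. [11] study this situation. Their tractability result for correlated play (Proposition 4) states that a *MAID correlated equilibrium* (MAID-CE) can be found in poly-time given bounded treewidth and sufficient recall. They leave open the stronger, normal-form notion of correlated equilibrium (CE), and they show that finding a Nash equilibrium (NE) is PPAD-hard in general MAIDs.

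In this work, we correct and strengthen that result. We first show that it cannot hold for exact equilibria written with rational probabilities (Proposition 1). Our main result (Theorem 1) then gives approximation schemes for both CEs and behavioural NEs, in place of MAID-CEs. It allows any number of agents, and it does not need the game to split into subgames. Finally, we show that the gap between its guarantees for CEs and NEs is unavoidable (Proposition 2), and that sufficient recall cannot be dropped (Proposition 3).

Theorem 1 has one structural hypothesis that is absent from [11]: only boundedly many *forgetful* agents may overlap in any one part of the diagram. We do not know whether it can be removed. The reader is expected to know d-separation and tree decompositions [17]. The main text contains sketches, and the appendices contain full proofs.

**Related Work.** Koller and Milch [18] solve a MAID one strongly connected component of decisions at a time, at a cost that can be exponential in the size of a component. Sufficient recall [21] is the multi-agent form of Lauritzen and Nilsson's solubility [19], and it guarantees a behavioural NE [12]. For a single agent, Mauá et al. [20] give a fully polynomial approximation scheme under bounded treewidth and domains. We borrow their multiplicative rounding of messages. Searching a grid of strategies by dynamic programming goes back to Kearns et al. [16] for graphical games, where a payoff depends only on nearby decisions. In a MAID, every payoff may depend on every decision. We handle this using the principle that few independent players can be pivotal, as in Al-Najjar and Smorodinsky [1].

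Papadimitriou and Roughgarden [22] compute CEs when each agent has polynomially many pure policies, which covers our setting if nobody forgets. For perfect-recall EFGs, there is a poly-time algorithm for extensive-form CEs [15] and, for fixed ε, for normal-form ε-CEs [8, 23]. These are polynomial in the size of the game tree. The closest recent work is by Anagnostides et al. They prove PPAD-hardness of approximate CEs in polytope games [2], and give a fully polynomial scheme for finite-horizon Markov games [3]. That scheme allows large domains, which we do not, but it needs a fixed number of players and a fully observed state.

## 2 The Model

We write $\mathrm{Pa}_V$ for the parents of a variable $V$, $\mathrm{Fa}_V=\mathrm{Pa}_V\cup\{V\}$ for its family, and $\mathrm{Desc}_V$ for its descendants.

**Example 1.** *Two operators manage a reservoir for $m$ days. Each morning they see whether the level is low or high and choose whether to release water, remembering nothing else. Each day a different farmer, who cannot see the level, chooses whether to irrigate. The next level depends stochastically on the current level and these three choices. All $m+2$ agents receive a payoff from each day's level.*

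**Definition 1** ([18]). A **MAID** $\mathcal M$ consists of a set of agents $N$ and a directed acyclic graph over finite-valued variables $\mathbf V$. These are partitioned into chance variables, decisions $\mathbf D^i$, and utility variables $\mathbf U^i$ for $i\in N$. Each chance variable has a conditional probability distribution (CPD) given its parents. Each utility variable is childless and is a real function of its parents.

A **decision rule** is a CPD $\pi_D(D\mid\mathrm{Pa}_D)$, and a value of $\mathrm{Pa}_D$ is a **context**. A **behavioural policy** gives a rule for each of an agent's decisions. It is **pure** if all its probabilities are 0 or 1, and **fully mixed** if all are positive. A **mixed policy** is a distribution over pure policies. A behavioural policy induces a payoff-equivalent mixed policy, by drawing an action independently for each decision and context. We put $u^i=\sum_{U\in\mathbf U^i}U$ and write $EU^i$ for its expectation. As in the definition of sufficient recall in [11], no two decisions are forced to share a rule.

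A decision $D\in\mathbf D^i$ **relies on** another decision $E$ if a new parent added to $E$ would not be d-separated from $\mathbf U^i\cap\mathrm{Desc}_D$ by $\mathrm{Fa}_D$. This is the $s$-reachability criterion of [18].

**Definition 2** ([18, 21]). An agent has **perfect recall** if their decisions can be ordered so that $\mathrm{Fa}_{D_j}\subseteq\mathrm{Pa}_{D_k}$ whenever $j<k$, and is **forgetful** otherwise. A MAID has **sufficient recall** if reliance is acyclic on each agent's own decisions.

**Definition 3.** A behavioural profile is an **ε-NE** if no agent can gain more than ε by changing their policy. A distribution $\kappa$ over pure profiles is an **ε-CE** if, for every agent $i$ and every map $\phi$ from $i$'s pure policies to $i$'s pure policies,
$$\mathbb E_{s\sim\kappa}\big[EU^i(\phi(s^i),s^{-i})-EU^i(s)\big]\le\varepsilon .$$
It is an **ε-MAID-CE** if this holds for the maps that choose each action using only the current context and the action recommended there (cf. [11, Definition 7]). It is a **coarse ε-CE** if this holds for constant maps.

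For each $\varepsilon\ge0$, therefore,
$$\text{NE}\ \Rightarrow\ \text{CE}\ \Rightarrow\ \text{MAID-CE}\ \Rightarrow\ \text{coarse CE}.$$
Our lower bounds for correlated play use only constant maps, so they do not depend on what a mediator does after a deviation.

### 2.1 Concise Representations

All tables have rational entries written in binary, and $|\mathcal M|$ is the input length. By shifting and scaling, we assume that utility variables are non-negative and that $\sum_{U\in\mathbf U^i}\max U\le1$ for each agent. For the algorithms, we take $1/\varepsilon$ to be an integer greater than 1.

A distribution $\kappa$ is **explicit** if it is given as a weighted list of product profiles. In each profile, an agent's component is a behavioural policy or a weighted list of pure policies, and all numbers are rationals written in binary. This includes the output format of the method [15] on which [11, Proposition 4] is based.

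The **treewidth** $\mathrm{tw}(\mathcal M)$ is that of the moral graph, in which every family is a clique.

**Definition 4.** For $F\subseteq N$, add to the moral graph one vertex for each $i\in F$, adjacent to every member of $\mathrm{Fa}_V$ for every $V\in\mathbf D^i\cup\mathbf U^i$. The **$F$-treewidth** $\mathrm{tw}_F(\mathcal M)$ is the treewidth of the resulting graph.

Clearly $\mathrm{tw}_F\le\mathrm{tw}+|F|$. The $F$-treewidth can also stay bounded for large $F$, when these agents are active in different parts of the diagram.

## 3 Exact Equilibria in MAIDs

We begin with the reason for studying approximation. The growth of denominators in the next example resembles the doubly exponential patience of concurrent reachability games [13].

**Example 2.** *A state $X_t\in\{0,1,+,-\}$ starts at $X_0=+$. At each stage $t=1,\dots,m$, two agents observe only $X_{t-1}$ and each choose a bit. States $0$ and $1$ are absorbing. A sign is kept if both agents choose 0 and is flipped if both choose 1. If their choices differ, $+$ becomes $0$ and $-$ becomes $1$. Agent 1 receives $X_m$ if it is a number and $1/2$ if it is a sign. Agent 2 receives one minus this.*

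This MAID has treewidth 3. It has sufficient recall, because $X_{t-1}$ d-separates all earlier stages from the utilities. Encoding each state by two bits makes the chance and decision variables binary, with treewidth at most 5.

**Proposition 1.** *In Example 2, every explicit exact coarse CE has length at least $2^m-1$. The same therefore holds for every explicit exact MAID-CE, CE, or NE.*

*Proof sketch.* Every such equilibrium pays agent 1 the value $v_m$ of the game. Here $v_0=1/2$ and $v_{k+1}=v_k(1-v_k)$, so $v_m$ has denominator $2^{2^m}$. ∎

Thus [11, Proposition 4] fails unconditionally for exact, explicit output.

## 4 Approximate Equilibria under Sufficient Recall

**Theorem 1.** *Fix constants $w$ and $b$. Let $\mathcal M$ be a MAID with sufficient recall whose chance and decision variables have at most $b$ values. Let $F\subseteq N$ contain every forgetful agent, and suppose that $\mathrm{tw}_F(\mathcal M)\le w$. Given $\mathcal M$, $F$, and ε, deterministic algorithms find:*

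*(a) an explicit ε-CE, mixing $O(1/\varepsilon^2)$ product profiles, in time $\mathrm{poly}(|\mathcal M|,1/\varepsilon)$;*

*(b) a behavioural ε-NE in time $(|\mathcal M|/\varepsilon)^{O(1/\varepsilon^3)}$;*

*(c) a behavioural ε-NE in time $\mathrm{poly}(|\mathcal M|,1/\varepsilon)$, if $F=N$.*

In particular, given bounded treewidth, bounded domains, and sufficient recall, part (c) applies whenever the number of agents is bounded. Parts (a) and (b) apply whenever the number of forgetful agents is bounded.

### 4.1 Nash Equilibria

*Proof sketch for (b) and (c).* Sufficient recall means that a fully mixed policy is nearly optimal if each of its rules is nearly optimal in every feasible context. This condition can be read from the messages arriving at one bag of a tree decomposition. We round messages in relative terms, since a context that is very unlikely in equilibrium may be likely after a deviation. Dynamic programming then finds rules, and messages in both directions, that are consistent and pass every local test. Each agent needs their own utility messages, so this proves (c).

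For (b), we cannot carry messages for every agent. We instead make each agent outside $F$ tremble over their pure policies. A variance bound shows that only $O(1/\varepsilon^3)$ of them can then noticeably influence any one bag. Moreover, an agent's influence can only decrease along paths leaving their decisions. The dynamic program guesses a subtree for each agent, checks that their influence is small on its boundary, and ignores their utilities outside it. ∎

### 4.2 Correlated Equilibria

*Proof sketch for (a).* An agent with perfect recall has only constantly many pure policies, so all agents outside $F$ can run a regret-matching procedure [14]. In each round we freeze their mixed policies and use the dynamic program to find an ε-NE among the agents in $F$. The mediator draws a round uniformly at random. Agents outside $F$ have low swap regret. Agents in $F$ could gain at most ε even if they were told the round. ∎

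## 5 Complexity Results in Bounded Treewidth MAIDs

Table 1 places Theorem 1 alongside our lower bounds.

| Recall | Agents | ε-CE | ε-NE |
|---|---|---|---|
| Sufficient | Boundedly many | Fully polynomial | Fully polynomial |
| Sufficient | Any number, boundedly many forgetful | Fully polynomial | Polynomial for fixed ε; PPAD-hard |
| Insufficient | Two | NP-hard | NP-hard (mixed policies) |

*Table 1: Finding explicit equilibria with bounded treewidth and domains. Hardness is for inverse-polynomial ε.*

**Proposition 2.** *Finding an ε-NE with $\varepsilon=\Theta(1/|N|)$ is PPAD-hard in MAIDs of treewidth at most 3, even if all chance and decision variables are binary and each agent has one parentless decision.*

*Proof sketch.* One random bit carries the average of all decisions. Multiplying payoffs by this bit reproduces the incentives of a polymatrix game, scaled by $\Theta(1/|N|)$. ∎

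This sharpens [11, Proposition 5]. These MAIDs satisfy the hypotheses of Theorem 1 with $F=\varnothing$, so part (b) cannot be made fully polynomial unless PPAD ⊆ FP.

For one agent, approximation needs no recall assumption [20]. A second agent changes this.

**Proposition 3.** *Consider two-agent constant-sum MAIDs of treewidth at most 31, with binary chance variables and parentless binary decisions. Deciding whether agent 1's payoff in a mixed NE is at least a given rational is EXP-complete. Moreover, unless P = NP, no algorithm finds an explicit coarse ε-CE in time $\mathrm{poly}(|\mathcal M|,1/\varepsilon)$.*

*Proof sketch.* A chain of constant width can evaluate any Boolean formula if the agents re-enter their variables many times. Each agent may audit two of the opponent's entries. Four coin flips suffice to penalise, in expectation, an audit that compares different variables. The MAID then has the same value as the Boolean game. ∎

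## 6 Applications and Conclusion

Example 1 is a Markov game with additional participants who cannot see the state. Each farmer relies on earlier decisions, and those decisions rely on the farmer, so backward induction does not apply. Nevertheless, it has sufficient recall, and taking $F$ to be the operators gives $\mathrm{tw}_F\le6$. Theorem 1 thus finds an ε-CE in fully polynomial time, although each operator has $4^m$ pure policies. The theorem also covers teams with limited communication, when each team is modelled as one agent with sufficient recall. The equilibrium then protects against joint deviations by a team's members.

We have shown that exact equilibria can be too long to write down, that strong approximate equilibria are tractable in a broad class of MAIDs, and that recall is essential to the fully polynomial schemes. Two questions remain open. Can the bound on overlapping forgetful agents be removed? Can an ε-MAID-CE be found in time polynomial in $|\mathcal M|$ and $\log(1/\varepsilon)$?

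## References

[1] N. Al-Najjar, R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory*, 2000.

[2] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

[3] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026.

[4] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

[5] H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Computing*, 1996.

[6] H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

[7] E. Ianovski. DValue for Boolean games is EXP-complete. arXiv:1403.7428; also Theorem 6.1.1 of arXiv:1702.03620.

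[8] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. *STOC*, 2024.

[9] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. *JACM*, 2024.

[10] J. Feigenbaum, D. Koller, P. Shor. A game-theoretic classification of interactive complexity classes. *Structure in Complexity Theory*, 1995.

[11] J. Fox, M. MacDermott, L. Hammond, P. Harrenstein, A. Abate, M. Wooldridge. On imperfect recall in multi-agent influence diagrams. *TARK*, 2023. arXiv:2307.05059.

[12] L. Hammond, J. Fox, T. Everitt, R. Carey, A. Abate, M. Wooldridge. Reasoning about causality in games. *Artificial Intelligence*, 2023.

[13] K. A. Hansen, M. Koucký, P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. *LICS*, 2009.

[14] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

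[15] W. Huang, B. von Stengel. Computing an extensive-form correlated equilibrium in polynomial time. *WINE*, 2008.

[16] M. Kearns, M. Littman, S. Singh. Graphical models for game theory. *UAI*, 2001.

[17] D. Koller, N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.

[18] D. Koller, B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior*, 2003.

[19] S. Lauritzen, D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 2001.

[20] D. Mauá, C. de Campos, M. Zaffalon. The complexity of approximately solving influence diagrams. *UAI*, 2012.

[21] B. Milch, D. Koller. Ignorable information in multi-agent scenarios. MIT technical report, 2008.

[22] C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *JACM*, 2008.

[23] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

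[24] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Computing*, 2018.

[25] P. Spira. On time-hardware complexity tradeoffs for Boolean functions. *Hawaii Symposium on System Sciences*, 1971.

## A Strategic Relevance and Local Regret

Assume the hypotheses of Theorem 1, and discard agents who have no decisions.

For each $i\notin F$, add a parentless **selector** $S_i$ whose values are $i$'s pure policies. Each decision of $i$ becomes a deterministic variable that follows the selected policy. The **controls** are the selectors and the decisions of agents in $F$. A **control profile** $\sigma$ gives each control a fully mixed rule. All control profiles induce distributions with the same support, and we call a context **feasible** if it has positive probability under them.

For a control $C$ of agent $i$ and a feasible context $c$, define
$$Q_C(c,a)=\mathbb E^\sigma[u^i\mid \mathrm{Pa}_C=c,\ C=a]\in[0,1],$$
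$$\mathrm{reg}_C=\max_{c\text{ feasible}}\Big(\max_aQ_C(c,a)-\sum_a\sigma_C(a\mid c)\,Q_C(c,a)\Big).$$

The first lemma is Kuhn's theorem [6] in our notation. The second is a quantitative form of the argument for soluble diagrams [19].

**Lemma 1.** *A fully mixed distribution for $S_i$ can be converted in poly-time to a fully mixed behavioural policy for $i$. The two induce the same distribution over $\mathbf V$, whatever the other agents play.*

*Proof.* Order $i$'s decisions $D_1,\dots,D_m$ as in Definition 2. Given values for $\mathbf V$, let $p_j$ be the probability that the selected policy prescribes the given actions at $D_1,\dots,D_j$ in the given contexts, with $p_0=1$. Each $p_j$ is positive. By perfect recall, $p_j$ depends only on $\mathrm{Fa}_{D_j}$, and $p_{j-1}$ depends only on $\mathrm{Pa}_{D_j}$. Summing $p_j$ over the values of $D_j$ gives $p_{j-1}$, so $p_j/p_{j-1}$ is a decision rule. The product of these rules is $p_m$, which is the factor obtained by summing out $S_i$. ∎

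**Lemma 2.** *Let $\pi$ be the behavioural profile obtained from $\sigma$ by Lemma 1. By deviating from $\pi$, an agent $i\notin F$ gains at most $\mathrm{reg}_{S_i}$, and an agent $i\in F$ gains at most $\sum_{D\in\mathbf D^i}\mathrm{reg}_D$.*

*Proof.* For $i\notin F$, we have $Q_{S_i}(s)=EU^i(s,\pi^{-i})$, and every policy's payoff is an average of these numbers.

For $i\in F$, work in the original MAID. Define $\bar Q_D$ like $Q_D$, but using only $\mathbf U^i\cap\mathrm{Desc}_D$. The other utility variables are independent of $D$ given $\mathrm{Pa}_D$. Hence $Q_D-\bar Q_D$ does not depend on the action, and $\bar Q_D$ gives the same regret.

Suppose $D$ does not rely on $E$. Then replacing the rule at $E$ by another fully mixed rule leaves $\bar Q_D$ unchanged. To see this, give $E$ a fair coin as a new parent, which chooses between the two rules. By d-separation, the coin is independent of $\mathbf U^i\cap\mathrm{Desc}_D$ given $\mathrm{Fa}_D$.

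By sufficient recall, we can order $\mathbf D^i$ as $D_1,\dots,D_m$ so that no decision relies on an earlier one. Let $\varpi$ be a fully mixed deviation. Let $\pi^{(j)}$ use $\varpi$ at $D_1,\dots,D_j$ and $\pi$ elsewhere. By the previous paragraph, $\bar Q_{D_j}$ is the same under $\pi^{(j-1)}$ as under $\pi$. Changing the rule at $D_j$ affects neither the distribution of its non-descendants nor any distribution conditional on $\mathrm{Fa}_{D_j}$. Therefore
$$EU^i(\pi^{(j)})-EU^i(\pi^{(j-1)})=\sum_c{\Pr}^{\pi^{(j-1)}}(c)\sum_a\big(\varpi_{D_j}(a\mid c)-\pi_{D_j}(a\mid c)\big)\bar Q_{D_j}(c,a)\le\mathrm{reg}_{D_j}.$$
Summing over $j$ proves the bound, and continuity extends it to all deviations. ∎

## B Proofs

### B.1 Proof of Proposition 1

Let $v_0=1/2$ and $v_{k+1}=v_k(1-v_k)$. Suppose that either agent chooses 0 with probability $1-v_k$ whenever $k+1$ stages remain. We claim that, whatever the other agent does, agent 1's expected payoff with $k$ stages remaining is $v_k$ from state $+$ and $1-v_k$ from state $-$.

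This holds for $k=0$. Assume it for $k$, and write $v=v_k$. From $+$, the other agent's two actions give $(1-v)v$ and $v(1-v)$. From $-$, they give $(1-v)^2+v$ and $v^2+(1-v)$, which both equal $1-v_{k+1}$. This proves the claim.

In a coarse CE, each agent gets at least what any fixed pure policy would get, and hence at least what any fixed mixture would get. The agents thus get at least $v_m$ and $1-v_m$ respectively, so agent 1 gets exactly $v_m$. By induction, $v_m$ is an odd integer divided by $2^{2^m}$.

Now take an explicit description of length $\ell$. The transitions are deterministic, so agent 1's expected utility is a polynomial in the listed numbers with coefficients in $\frac12\mathbb Z$. It has degree at most one in each listed number. Its denominator therefore divides twice the product of the listed denominators, and so is at most $2^{\ell+1}$. Hence $\ell+1\ge2^m$. ∎

### B.2 Proof of Theorem 1

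Let $n=|\mathbf V|+|N|$. Hidden constants depend only on $w$ and $b$.

**The tree.** Compute a tree decomposition of width at most $w$, with $O(n)$ bags, of the graph in Definition 4 [5]. For $i\notin F$, the family of $i$'s last decision contains the families of all of $i$'s decisions. It is a clique, so it lies in some bag. Attach to that bag a copy with $S_i$ added.

By duplicating bags, arrange that the tree has degree at most 3 and that each variable $V$, including each selector, has its own **home** bag $h(V)$. The home contains $V$'s family, including its selector parent if it has one. If $V$ belongs to an agent in $F$, the home also contains that agent's vertex. For $i\in F$, let $T_i$ be the subtree of bags containing vertex $i$. Then delete the agent vertices and utility variables from all bags.

There are $\tau=O(n)$ bags, and each lies in at most $w+1$ of these subtrees. A selector has at most $b^{(w+1)b^w}$ values. So a constant integer $B$ bounds the number of joint values $x_t$ of any bag $t$, and hence the number of entries in any control's rule.

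Let $\psi_t(x_t)$ be the CPD of the non-utility variable whose home is $t$, or 1 if there is none. The joint distribution of the non-utility variables is $\prod_t\psi_t$.

**The grid.** We use two modes. In the **free mode**, we choose rules for all controls. In the **frozen mode**, fully mixed rational distributions for the selectors are part of the input, and only the other controls are free. Put
$$\gamma=\varepsilon/n,\qquad K=576Bn/\gamma^2,\qquad\theta=\varepsilon/24,\qquad L=4B^2/(\varepsilon\theta^2).$$
Let $\gamma_C=\varepsilon$ if $C$ is a selector, and $\gamma_C=\gamma$ otherwise. A **grid rule** for $C$ is a rule whose entries are multiples of $1/K$ and are at least $\gamma_C/(16B)$. Each control has at most $(K+1)^B$ grid rules.

**Lemma 3.** *In either mode, there are grid rules for the free controls such that $\mathrm{reg}_C\le\gamma_C/4$ for every free $C$.*

*Proof.* Restrict each free control $C$ to rules with all entries at least $\delta_C=\gamma_C/(8B)$, using uniform distributions in infeasible contexts. This gives a non-empty compact convex set of profiles, on which each $Q_C(c,a)$ is continuous. Map $\sigma$ to the set of restricted profiles $\sigma'$ that maximise $\sum_a\sigma'_C(a\mid c)Q^\sigma_C(c,a)$ for every free $C$ and feasible $c$. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point, and there $\mathrm{reg}_C\le B\delta_C=\gamma_C/8$.

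Round each distribution of each free control to multiples of $1/K$, preserving its sum and moving each entry by at most $1/K$. The relative change in an entry is at most $\rho=8B/(K\gamma)=\gamma/(72n)$, so we obtain grid rules. Each outcome's probability is multiplied by a factor in $[(1-\rho)^n,(1+\rho)^n]$. Each $Q_C(c,a)$ therefore changes by at most $\big(\frac{1+\rho}{1-\rho}\big)^n-1\le4n\rho$. Each regret changes by at most $8n\rho+\rho\le\gamma/8$. ∎

**Influence.** For $i\notin F$, define the **influence** of $i$ on a bag $t$ by the total variation distance
$$I_i(t)=\max_s\ \tfrac12\sum_{x_t}\big|\Pr(x_t\mid S_i=s)-\Pr(x_t)\big| .$$

**Lemma 4.** *Suppose all controls use grid rules.*

1. *If $t$ lies on the path from $h(S_i)$ to $t'$, then $I_i(t')\le I_i(t)$.*
2. *For each bag $t$, at most $L$ agents have $I_i(t)>\theta$.*

*Proof.* The distribution factorises over the tree, so $S_i$ and $x_{t'}$ are independent given $x_t$. The two distributions compared at $t'$ are thus the images of those compared at $t$ under a single stochastic map. Such a map cannot increase total variation distance, which proves the first part.

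For the second, fix a value $x$ of bag $t$. The selectors are independent, so the spaces of mean-zero functions of different selectors are orthogonal. The projection of $\mathbf 1[x_t=x]$ onto the space for $S_i$ is $\Pr(x\mid S_i)-\Pr(x)$. Applying Bessel's inequality and summing over $x$ gives
$$\sum_{i\notin F}\sum_s\sigma_{S_i}(s)\sum_x\big(\Pr(x\mid S_i=s)-\Pr(x)\big)^2\le\sum_x\Pr(x)=1.$$
If $I_i(t)>\theta$, then by Cauchy–Schwarz the innermost sum exceeds $4\theta^2/B$ for some $s$. Since $\sigma_{S_i}(s)\ge\varepsilon/(16B)$, agent $i$ contributes more than $1/L$. ∎

**Messages.** A **candidate** consists of grid rules for the free controls and, in the free mode, a subtree $T_i$ containing $h(S_i)$ for each $i\notin F$. Agents in $F$ keep the subtrees defined above.

For an agent with a subtree, let $\tilde u^i$ be the sum of their utility variables whose homes lie in $T_i$. Thus $\tilde u^i=u^i$ for $i\in F$. The agent's **statistics** are $\tilde u^i$ and, if $i\notin F$, the indicators $\mathbf 1[S_i=s]$. Assigning each term to its variable's home writes a statistic as $f=\sum_{t\in T_i}f_t(x_t)$ with $f_t\ge0$.

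For adjacent bags $r$ and $t$, let $\Gamma$ be the set of neighbours of $r$ other than $t$. Define functions of the variables shared by $r$ and $t$:
$$\lambda_{r\to t}=\sum_{x_{r\setminus t}}\psi_r\prod_{q\in\Gamma}\lambda_{q\to r},\tag{1}$$
$$\lambda^f_{r\to t}=\sum_{x_{r\setminus t}}\psi_r\Big(f_r\prod_{q\in\Gamma}\lambda_{q\to r}+\sum_{q\in\Gamma\cap T_i}\lambda^f_{q\to r}\prod_{q'\in\Gamma\setminus\{q\}}\lambda_{q'\to r}\Big).\tag{2}$$
Equation (2) is used only when $f$ is a statistic of $i$ and $r,t\in T_i$.

These are the usual sum-product recurrences. By induction, (1) sums the product of the factors on $r$'s side of the edge over the variables occurring only on that side. Equation (2) weights this sum by the part of $f$ on that side. No term is lost, because $T_i$ is connected. Using all neighbours of $r$ and omitting the outer sum gives the **beliefs** at $r$, which equal $\Pr(x_r)$ and $\mathbb E[f\cdot\mathbf 1[x_r]]$.

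**Rounding.** Let $\beta$ be the least integer with $2^{-\beta}\le\gamma/(48\tau)$. The **rounded messages** are defined recursively by (1) and (2), except that each positive output entry is rounded down to the form $j2^e$, with integers $e$ and $2^\beta\le j<2^{\beta+1}$.

One rounding multiplies an entry by a factor in $[1-2^{-\beta},1]$. Every term in (1) and (2) is non-negative and contains exactly one message from each member of $\Gamma$. By induction, a rounded message coming from a side with $k$ bags is between $(1-2^{-\beta})^k$ and 1 times the exact message. Beliefs computed from rounded messages are therefore between $1-\gamma/48$ and 1 times the exact beliefs.

In particular, they have the same zeros, so they identify the feasible contexts. Also, any ratio of sums of beliefs is estimated with relative error at most $\eta=\gamma/24\le\theta$. This gives two local estimates.

- At $h(C)$, we estimate each $\mathbb E[\tilde u^i\mid c,a]$ to within $\eta$. Let $\widehat{\mathrm{reg}}_C$ be the regret computed with these estimates in place of $Q_C$.
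- At $t\in T_i$ for $i\notin F$, we estimate the distributions $\Pr(x_t)$ and $\Pr(x_t\mid S_i=s)$ to within $\eta$ in $\ell_1$. This gives $\hat I_i(t)$ with $|\hat I_i(t)-I_i(t)|\le\eta$.

A **boundary bag** of $T_i$ is a bag in $T_i$ with a neighbour outside it. A candidate **passes** if:

- **(T1)** $\widehat{\mathrm{reg}}_C\le2\gamma_C/3$ for every free control $C$;
- **(T2)** $\hat I_i(t)\le2\theta$ for every free selector $S_i$ and every boundary bag $t$ of $T_i$;
- **(T3)** every bag lies in $T_i$ for at most $4L+1$ agents $i\notin F$.

The last two tests are vacuous in the frozen mode.

**Lemma 5.** *In either mode, some candidate passes. Every passing candidate has $\mathrm{reg}_C\le\gamma_C$ for all free controls $C$.*

*Proof.* We first show that (T2) implies
$$|\widehat{\mathrm{reg}}_C-\mathrm{reg}_C|\le\gamma_C/3\quad\text{for every free }C.\tag{3}$$
For a decision of an agent in $F$, the error is at most $2\eta=\gamma/12$.

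For a selector $S_i$, let $U$ be a utility variable omitted from $\tilde u^i$. The path from $h(S_i)$ to $h(U)$ contains a boundary bag, where the influence is at most $2\theta+\eta\le3\theta$. By Lemma 4, $I_i(h(U))\le3\theta$. Since $U$ is a non-negative function of its home bag,
$$\big|\mathbb E[U\mid S_i=s]-\mathbb E[U]\big|\le3\theta\max U .$$
Summing over the omitted variables shows that $\mathbb E[u^i-\tilde u^i\mid S_i=s]$ varies with $s$ by at most $6\theta$. The error in the regret is thus at most $6\theta+2\eta\le\varepsilon/3$. This proves (3), and with (T1) it proves the second claim.

For the first claim, take the rules from Lemma 3. In the free mode, let $H_i=\{t:I_i(t)>\theta\}$ for $i\notin F$. By Lemma 4, $H_i$ is empty or is a subtree containing $h(S_i)$. Let $T_i$ consist of $h(S_i)$, the bags of $H_i$, and their neighbours.

A boundary bag of $T_i$ is not in $H_i$, so its estimated influence is at most $\theta+\eta\le2\theta$. This gives (T2). A bag is home to at most one selector, and it and its at most three neighbours each lie in at most $L$ sets $H_i$. This gives (T3). Finally, in either mode, (3) gives $\widehat{\mathrm{reg}}_C\le\gamma_C/4+\gamma_C/3<2\gamma_C/3$, which is (T1). ∎

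**Lemma 6.** *A passing candidate can be found in time polynomial in the input length and $1/\varepsilon$ in the frozen mode, and in time $(|\mathcal M|/\varepsilon)^{O(1/\varepsilon^3)}$ in the free mode.*

*Proof.* An exact message entry is a sum of at most $B^\tau$ products, each with at most $n+1$ non-trivial factors in $[0,1]$. Each non-zero factor is at least the smaller of $1/K$ and the least positive number in the input. Hence every non-zero rounded entry lies in $[2^{-p},2^p]$, for a computable $p$ polynomial in the input length and $\log(1/\varepsilon)$. An entry thus has $O(2^\beta p)$ possible values, which is polynomial.

A **label** for a bag $t$ lists:

- for $t$ and each of its neighbours, the set of agents whose subtree contains that bag, with the agents in $F$ as already fixed and at most $4L+1$ others (none in the frozen mode);
- the grid rule of the free control with home $t$, if there is one;
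- values for all rounded messages into and out of $t$.

The label is **valid** if the following hold.

- Each outgoing message is the rounded right-hand side of (1) or (2).
- The tests (T1) and (T2) located at $t$ are well defined and hold.
- If $t=h(S_i)$ for a free selector, then $i$ is listed at $t$.
- If $i\notin F$ is listed at $t\ne h(S_i)$, then $i$ is also listed at the next bag towards $h(S_i)$.

Labels of adjacent bags are **compatible** if they agree on the sets and messages that both list.

Every passing candidate gives a valid, compatible labelling. Conversely, such a labelling specifies grid rules and, by the last two conditions, connected subtrees. By induction on the number of bags on the sending side, its messages are exactly the rounded messages of this candidate. Hence the candidate passes.

To find a labelling, root the tree and work upwards. At each bag, retain the valid labels that are compatible with some retained label at each child. By Lemma 5, a label survives at the root, and a downward pass recovers a full labelling. The time is polynomial in the input length and the number of labels. A label has $O(1)$ entries in the frozen mode and $O(L)=O(1/\varepsilon^3)$ entries in the free mode, each with polynomially many possible values. ∎

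**Parts (b) and (c).** Find a passing candidate in the free mode and apply Lemma 1. By Lemmas 2 and 5, an agent outside $F$ can gain at most ε, and an agent in $F$ can gain at most $n\gamma=\varepsilon$. This proves (b). If $F=N$, there are no selectors, so the frozen mode applies and proves (c).

**Part (a).** Let $\xi=\varepsilon/(4B)$ and $J=4B^4/\varepsilon^2$. Each agent $i\notin F$ keeps a matrix $R_i$, indexed by pairs of their pure policies and initially zero. Write $R_i^+$ for its entrywise positive part. Perform $J$ rounds of the following steps.

1. For each $i\notin F$, find a distribution $p_i$ satisfying
$$\sum_{s'}p_i(s')R_i^+(s',s)=p_i(s)\sum_{s'}R_i^+(s,s')\quad\text{for all }s.$$
This is a linear program of constant dimension. It is feasible because a finite Markov chain with rates $R_i^+$ has a stationary distribution.
2. Freeze each $S_i$ at $\sigma_i=(1-\xi)p_i+\xi\cdot\mathrm{uniform}$. Use Lemma 6 to find a passing candidate.
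3. For each $i\notin F$, compute $g_i(s)=Q_{S_i}(s)$ exactly by inference on the tree. Let $\Delta_i(s,s')$ be $p_i(s)(g_i(s')-g_i(s))$ rounded down to a multiple of $\xi$. Add $\Delta_i$ to $R_i$.

The entries of $\Delta_i$ lie in $[-1,1]$. Those of $R_i$ are therefore multiples of $\xi$ of magnitude at most $J$, so every round takes time $\mathrm{poly}(|\mathcal M|,1/\varepsilon)$.

Let $\kappa$ choose a round uniformly and then draw the agents' pure policies independently from that round's policies. This distribution is explicit.

Consider $i\in F$. Given the round, $i$'s recommendation is independent of the other recommendations. By Lemmas 2 and 5, no policy improves on $i$'s payoff in that round by more than ε. Hence no map $\phi$ gains more than ε.

Now consider $i\notin F$. The equations in step 1 imply, for any $g_i$, that
$$\sum_{s,s'}R_i^+(s,s')\,p_i(s)\big(g_i(s')-g_i(s)\big)=0.$$
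Since we round down, $\langle R_i^+,\Delta_i\rangle\le0$. Therefore, in the entrywise Euclidean norm,
$$\|(R_i+\Delta_i)^+\|^2\le\|R_i^++\Delta_i\|^2\le\|R_i^+\|^2+B^2 .$$
After $J$ rounds, every entry of $R_i$ is at most $B\sqrt J$. In each round, $|\sigma_i(s)-p_i(s)|\le\xi$, and so
$$\sigma_i(s)\big(g_i(s')-g_i(s)\big)\le\Delta_i(s,s')+2\xi .$$
Put $s'=\phi(s)$, sum over the at most $B$ policies $s$, and average over the rounds. The gain from $\phi$ is at most $B^2/\sqrt J+2B\xi=\varepsilon$. Thus $\kappa$ is an ε-CE. ∎

### B.3 Proof of Proposition 2

For some constant $\varepsilon_0>0$, finding an $\varepsilon_0$-NE is PPAD-hard in polymatrix games with two actions per player, degree at most 3, and payoffs in $[0,1]$ [24, 9]. Take such a game with $m$ players. At a pure profile $d$, player $i$'s gain from action 1 over action 0 has the form
$$g_i(d)=c_i+\sum_{j\ne i}a_{ij}d_j,$$
where $|c_i|\le1$, $|a_{ij}|\le2$, and at most three of the $a_{ij}$ are non-zero.

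Give agent $i$ a parentless binary decision $D_i$. Add an averaging chain, as in [20]: $Z_1=D_1$, and $Z_j$ copies $D_j$ with probability $1/j$ and $Z_{j-1}$ otherwise. Then $\mathbb E[Z_m\mid d]=\frac1m\sum_jd_j$.

Give agent $i$ the utility variables $c_iZ_m$ and $a_{ij}Z_mD_j$ for each non-zero $a_{ij}$. Their ranges sum to at most 7, so shifting and dividing by 7 normalises them. Up to a constant, agent $i$'s expected utility at $d$ is then $g_i(d)\sum_jd_j/(7m)$. Since $g_i$ does not depend on $d_i$, the gain from action 1 over action 0 is $g_i(d)/(7m)$. An $\varepsilon_0/(7m)$-NE of the MAID is therefore an $\varepsilon_0$-NE of the polymatrix game.

The bags $\{Z_{j-1},Z_j,D_j,Z_m\}$, with $Z_0$ omitted, form a path. Attaching each utility variable's family as a leaf gives a tree decomposition of width at most 3. ∎

### B.4 Proof of Proposition 3

Membership in EXP follows by writing out the normal form and solving a linear program. For hardness, we use two known results.

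First, in a *zero-sum Boolean game*, the variables $z_1,\dots,z_k$ of a formula $\Phi$ are divided between two players, who set them simultaneously. Player 1 receives 1 if $\Phi$ is true and 0 otherwise. Deciding whether the mixed value $\mathrm{val}(\Phi)$ is at least a given rational is EXP-complete ([7], building on [10]).

Second, any formula can be converted in poly-time to a branching program of width five [25, 4]. This is a sequence of $m$ instructions acting on a token that starts at position 1 of $\{1,\dots,5\}$. Instruction $j$ reads a variable $z_{v(j)}$ and applies one of two permutations accordingly. The formula is true exactly when the token finishes away from position 1.

**Construction.** For each $j$, the owner of $z_{v(j)}$ has a parentless binary decision $Y_j$, called an *entry*. The other agent has a parentless binary decision $W_j$, and *marks* the entry if $W_j=1$.

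A chance variable $X_j$, with parents $X_{j-1},Y_j,W_j$, stores the token and one list for each agent. In $X_0$, the token is at position 1 and both lists are empty. At step $j$, the token follows instruction $j$ with input $Y_j$. If the entry is marked and the marking agent's list has fewer than two items, the triple $(Y_j,\alpha_1,\alpha_2)$ is appended to that list. Here $\alpha_1,\alpha_2$ are fresh independent bits with mean $v(j)/k$.

If agent $i$'s final list has two items, $(y,\alpha_1,\alpha_2)$ and $(y',\alpha_1',\alpha_2')$, put
$$P^i=\mathbf 1[y\ne y']-k^2(\alpha_1-\alpha_1')(\alpha_2-\alpha_2').$$
Otherwise put $P^i=0$. Agent 1 maximises, and agent 2 minimises, the following function of $X_m$:
$$u=\mathbf 1[\text{token}\ne1]+m^2(P^1-P^2).$$
We have $|u|\le\Lambda:=1+2m^2(1+k^2)$. The normalised utilities are $(\Lambda+u)/(2\Lambda)$ and $(\Lambda-u)/(2\Lambda)$.

Each $X_j$ has $5\cdot73^2<2^{15}$ values. Replace it by 15 bits, drawn in turn using the chain rule. The bags containing $Y_j$, $W_j$, and the bits of $X_{j-1}$ and $X_j$ have 32 members. So the treewidth is at most 31.

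**The value of $u$ is $\mathrm{val}(\Phi)$.** Call a pure policy *consistent* if its entries agree whenever they refer to the same variable. Under a pure profile in which agent $i$'s first two marks are at $j$ and $j'$, independence of the four bits gives
$$\mathbb E[P^i]=\mathbf 1[Y_j\ne Y_{j'}]-\big(v(j)-v(j')\big)^2.$$
Hence $\mathbb E[P^i]\le0$ whenever the opponent is consistent.

Let agent 1 draw an assignment from an optimal strategy of the Boolean game and enter it consistently. Independently, let agent 1 mark a uniformly random pair of the opponent's entries that refer to the same variable, marking nothing if there is no such pair. Against any pure reply, $\mathbb E[P^2]\le0$ and $\mathbb E[P^1]\ge0$.

If the reply is consistent, the token term has expectation at least $\mathrm{val}(\Phi)$. If it is inconsistent, then $\mathbb E[P^1]\ge1/m^2$, so $\mathbb E[u]\ge1\ge\mathrm{val}(\Phi)$. Thus agent 1 guarantees $\mathrm{val}(\Phi)$.

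The corresponding mixed policy for agent 2 holds $\mathbb E[u]$ to at most $\mathrm{val}(\Phi)$ against consistent replies, and to at most $1-1=0$ against inconsistent ones. Every mixed NE therefore pays agent 1 exactly $(\Lambda+\mathrm{val}(\Phi))/(2\Lambda)$. This proves EXP-hardness.

**Approximation.** Give all the variables of $\Phi$ to player 1. Then $\mathrm{val}(\Phi)$ is 1 if $\Phi$ is satisfiable and 0 otherwise, so the two possible normalised values differ by $1/(2\Lambda)$. In a coarse ε-CE of a two-agent constant-sum game, each payoff is within ε of its value, because either agent could switch to an optimal mixed policy. The payoff of an explicit distribution can be computed in poly-time by bounded treewidth inference on each listed pair of policies. Taking $\varepsilon=1/(6\Lambda)$, which is inverse-polynomial, therefore decides satisfiability. ∎
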